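\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\bN}{\bar{N}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A Second-Moment Proof of the Regret Bound for\\ Linear Contextual Bandits with Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under interference, the action given to one unit changes the rewards of other units in the same round. Xu, Lu and Song proposed $\epsilon$-greedy, UCB and Thompson sampling algorithms for linear contextual bandits of this kind, with regret $O(\bN_T^{1/2}\log\bN_T)$ over $\bN_T$ units. Their proof passes through a tail bound, exploration bounds for each algorithm, a martingale central limit theorem and a margin argument. We give one short proof for all three algorithms. It combines the least squares recursion with a covariance inequality, and uses only second moments. No margin condition is needed. We also bound the cost of the clipping step, which the original analysis omits, and make explicit a condition on round sizes, some form of which is unavoidable.
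\end{abstract}

\section{Introduction}
Interference arises whenever units that are treated together affect one another. A vaccination campaign protects neighboring towns, and a discount at one store draws customers from the next. A learner who observes only these mixed outcomes must still choose an action for each unit.

\citet{xu2024} model this situation by a linear contextual bandit with a known interference matrix. Their theory ends in a regret bound of order $\bN_T^{1/2}\log\bN_T$ for three algorithms. This result, their Theorem 4.5, draws on each of their preceding proofs, and it is the theorem we reprove. All numbering refers to the arXiv version of September 2024.

There are two obstacles to a short proof. \textbf{First}, the algorithms are not optimistic: one is greedy apart from coin flips, and the other two have arbitrary fixed widths. Clipping guarantees an estimation error of only about $\bN_T^{-1/4}$. Combining this with a margin exponent $\gamma<1$ gives regret about $\bN_T^{(3-\gamma)/4}$, which is too large. \textbf{Second}, regret is incurred unit by unit, whereas the regression sees only weighted sums of the units' features.

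We avoid both by never estimating the parameter at a fast rate. Once the estimate is roughly correct, the feature error caused by a unit's mistakes is dominated by the covariance of the feature it plays. Independent contributions from its neighbors can only increase that covariance. Regret is therefore controlled by the squared \emph{prediction} error, whose sum is logarithmic. This gives the following results.
\begin{itemize}
\item We prove the regret bound from two elementary lemmas, with no case distinction between the algorithms. Appendices \ref{app:ls}--\ref{app:regret} contain the whole argument.
\item We remove the margin condition, for which the original UCB analysis takes $\gamma>1$. The core argument also needs neither convergence nor invertibility of a limiting design matrix.
\item We bound the number of clipped units, and deduce asymptotic normality of the least squares estimator from the regret analysis.
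\end{itemize}

\section{Related Work}
\subsection{Bandits with Interference}
The closest work is \citet{xu2024}, whose analysis adapts the inference theory of \citet{chen2021} and \citet{shen2021}. We know of no other proof of their regret theorem. Later papers such as \citet{wang2026} and \citet{gleich2026} study other interference models and algorithms.

\subsection{Learning without Optimism}
The idea that a rough estimate suffices to treat large-gap contexts correctly, and that these contexts then supply information, appears in \citet{goldenshluger2013}. \citet{hao2020} and \citet{papini2021} exploit optimal plays when the optimal features span the parameter space. \citet{bastani2021} analyze greedy play under covariate diversity. Lemma \ref{lem:cov} is a version of this idea that needs no spanning condition, and is centered so that it survives interference. Passing from an unplayed feature to a played one through an event of constant probability is familiar from \citet{abeille2017}. For curved action sets, \citet{benyahmed2026} analyze LinUCB with an arbitrary fixed width by another method.

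Lemma \ref{lem:ls} is not new. It is the recursion of \citet{lai1982}, taken in expectation and in batches, together with the log-determinant bound used by \citet{abbasi2011}. We include its proof.

\section{Problem Formulation}
Round $t$ has $N_t\ge1$ units and an $N_t\times N_t$ matrix $W_t$ with $W_{t,ii}=1$. Put $\bN_t=\sum_{s\le t}N_s$. As in Algorithm 1 of \citet{xu2024}, the sequence $(N_t,W_t)$ is an input, and the contexts $X_{ti}\in\mathbb{R}^d$ are i.i.d.\ copies of a vector $X$. If the inputs are random and independent of the rest of the experiment, we condition on them. Section \ref{sec:dep} treats matrices that depend on the contexts.

For $a\in\{0,1\}$ let $\phi(x,a)=((1-a)x',ax')'$, and let $\phi_{ti}=\phi(X_{ti},A_{ti})$, where $A_{ti}$ is the action of unit $i$. With $\beta=(\beta_0',\beta_1')'$, the rewards are
\[
R_{ti}=\tX_{ti}'\beta+e_{ti},\qquad \tX_{ti}=\sum_j W_{t,ij}\phi_{tj}.
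\]
Given the history $\mathcal{H}_{t-1}$ and the current contexts and actions, the $e_{ti}$ are independent $\mathcal{N}(0,\sigma^2)$ variables. The regret bound uses only their mean and covariance.

We write $\E_t$ and $\Cov_t$ for conditioning on $\mathcal{H}_{t-1}$, and $\|w\|_M^2=w'Mw$. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Constants in $O(\cdot)$ and $\lesssim$ may depend on the instance and the tuning parameters, but not on $t$ or $T$. We take $\bN_T\ge2$.

\subsection{Offline Optimization}
Let $\omega_{ti}=\sum_jW_{t,ji}$ and $\Delta(x)=x'(\beta_1-\beta_0)$. The mean total reward of round $t$ is $\sum_i\omega_{ti}\phi_{ti}'\beta$, so the oracle plays $\pi^*_{ti}=\one\{\omega_{ti}\Delta(X_{ti})>0\}$. The regret is
\[
R_T=\sum_{t\le T}\sum_i\E[r_{ti}],\qquad r_{ti}=|\omega_{ti}|\,|\Delta(X_{ti})|\,\one\{A_{ti}\ne\pi^*_{ti}\}.
\]
The data enter through
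\[
B_t=\sum_i\tX_{ti}\tX_{ti}',\qquad V_t=\sum_{s\le t}B_s,\qquad Y_t=\sum_{s\le t}\sum_i\tX_{si}R_{si},\qquad S_t=\sum_{s\le t}\sum_iX_{si}X_{si}'.
\]
The least squares estimator is $\widehat\beta_t=V_t^{-1}Y_t$.

\subsection{Online Algorithms}
Fix a burn-in length $T_0\ge1$ and clipping rates $p_t>0$. Round $t$ is \emph{forced} if $t\le T_0$ or if it meets the clipping test
\begin{equation}\label{eq:clip}
\lmin(V_{t-1})<p_{t-1}\lmin(S_{t-1}).
\end{equation}
In a forced round, every unit plays a fair coin. In any other round, unit $i$ plays a fair coin with a prescribed probability $\epsilon_{ti}$. Otherwise it makes an \emph{index decision}, which maximizes over $a$
\begin{equation}\label{eq:index}
\omega_{ti}\phi(X_{ti},a)'\theta_{ti}+\alpha|\omega_{ti}|\,\|\phi(X_{ti},a)\|_{V_{t-1}^{-1}},
\end{equation}
where
\[
\theta_{ti}\sim\mathcal{N}\big((V_{t-1}+P)^{-1}(Y_{t-1}+P\mu_0),\ v^2\sigma^2(V_{t-1}+P)^{-1}\big).
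\]
Here $\alpha,v\ge0$, $P\succeq0$ and $\mu_0$ are fixed. Given the history, all these draws are independent of each other and of the contexts. Ties and singular inverses are resolved by a fixed convention. The three algorithms of \citet{xu2024} are the following cases.
\begin{itemize}
\item LinEGWI has $\alpha=v=0$ and $P=0$.
\item LinUCBWI has $\epsilon_{ti}=v=0$ and $P=0$.
\item LinTSWI has $\epsilon_{ti}=\alpha=0$, with $P=\sigma^2\Sigma_0^{-1}$ for the prior $\mathcal{N}(\mu_0,\Sigma_0)$, or $P=0$ for a flat prior.
\end{itemize}
Their main text has an extra inverse in the UCB width and in the sampling covariance, which we correct in agreement with their Appendix C. We sample with the full posterior covariance, as in their definition of LinTSWI, and do not treat the block-diagonal shortcut mentioned in that appendix.

Let $K_T$ count the units in forced rounds up to $T$. Let $R_T^{\rm ind}$ be the part of $R_T$ incurred by index decisions.

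\section{Theory}
We first list the assumptions and compare them with the original ones.

\begin{assumption}[Boundedness]\label{as:bdd}
The matrix $\Sigma=\E[XX']$ has $\lmin(\Sigma)>\lambda>0$, and $\|X\|\le L_x$. All absolute row and column sums of each $W_t$ are at most $L_w$.
\end{assumption}

\begin{assumption}[Rates]\label{as:rate}
The sequence $p_t$ is bounded, and for some $c_0$ and all $t>T_0$,
\[
\max\{\bN_t^{1/2},N_t\}\le c_0\bN_{t-1}p_{t-1}.
\]
\end{assumption}

\begin{assumption}[Identifiability]\label{as:id}
For some $c_2>0$ and $t_0$, and for all $t\ge t_0$ and $y\in\mathbb{R}^d$,
\[
\sum_{s\le t}\sum_i\E\Big(\sum_jW_{s,ij}X_{sj}'y\Big)^2\ge c_2\bN_t\|y\|^2.
\]
\end{assumption}

Assumption \ref{as:bdd} is that of \citet{xu2024}. It gives $\|\tX_{ti}\|\le L:=L_wL_x$ and $r_{ti}\le U:=L\|\beta_1-\beta_0\|$.

Assumption \ref{as:rate} contains their requirement that $p_t$ be at least of order $\bN_t^{-1/2}$. It also limits the round sizes, allowing $N_t=O(\bN_{t-1}^{1/2})$ at the smallest clipping rate and geometric growth at a constant rate. The original statement has no such limit, but some limit is necessary. To see this, take $X\equiv1$, $W_t=I$ and $\beta_1-\beta_0=1$. Gaussian noise can push the fitted contrast arbitrarily far in the wrong direction. Each unit of round $t$ therefore errs with probability at least some $\rho_t>0$ that does not depend on $N_t$. Choosing the $N_t$ recursively large enough gives $R_T\ge\rho_TN_T\ge\bN_T^{3/4}$.

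Assumption \ref{as:id} is used only to bound the cost of clipping. Its left side equals $\E[w'V_tw]$ for $w=(y',y')'$, whatever actions are played. It thus follows from the existence and invertibility of the limiting design matrix $G$, on which the original regret proof relies through its Theorem 4.3.

\subsection{Error Bound of the Online Estimator}
For the analysis only, introduce the ridge estimator $b_t$ and the related quantities
\[
\Lambda_t=I+V_t,\quad b_t=\Lambda_t^{-1}Y_t,\quad u_t=b_t-\beta,\quad Q_t=\|u_t\|_{\Lambda_t}^2,\quad M_t=u_{t-1}u_{t-1}'+\Lambda_{t-1}^{-1}.
\]
Thus $\|w\|_{M_t}^2$ is the squared prediction error at $w$ plus the squared width at $w$.

\begin{lemma}\label{lem:ls}
Under Assumption \ref{as:bdd}, for every fixed $h>0$,
\[
\max_{t\le T}\E[Q_t]\lesssim\log\bN_T,\qquad
\sum_{t\le T}\E\big[\tr(M_tB_t)\one\{B_t\preceq h\Lambda_{t-1}\}\big]\lesssim\log\bN_T.
\]
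\end{lemma}

\subsection{The Covariance of the Played Feature}
\begin{lemma}\label{lem:cov}
Let $X$ be bounded. There is an $\eta>0$, depending only on $\beta$ and the law of $X$, with the following property. Let $\pi$ be either $\one\{\Delta(X)>0\}$ or $\one\{\Delta(X)<0\}$. Let $A$ be a random action with $\Prob(A=\pi\mid X)\ge1/2$ on $\{|\Delta(X)|>\eta\}$. Then $D=\{\phi(X,\pi)-\phi(X,A)\}\one\{\Delta(X)\ne0\}$ satisfies
\[
\E[DD']\preceq9\Cov\big(\phi(X,A)\big).
\]
\end{lemma}

\noindent\textbf{Remark.} Both sides may be singular. Directions that the algorithm hardly explores are also directions in which its mistakes are small, so they need not be learned quickly.

\subsection{Regret Bound}
\begin{theorem}\label{thm:regret}
Under Assumptions \ref{as:bdd}--\ref{as:rate}, each of LinEGWI, LinUCBWI and LinTSWI satisfies
\begin{equation}\label{eq:ind}
R_T^{\rm ind}=O(\bN_T^{1/2}\log\bN_T).
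\end{equation}
If moreover $\epsilon_{ti}=O(q^{-1/2}\log(1+q))$ with $q=\bN_{t-1}+i$, then
\begin{equation}\label{eq:total}
R_T\le O(\bN_T^{1/2}\log\bN_T)+U\,\E[K_T].
\end{equation}
\end{theorem}

\noindent\textbf{Remark.} The schedule for $\epsilon_{ti}$ is the one chosen in Appendix F of \citet{xu2024}. That paper assumes $\lmin(V_t)>\bN_tp_t\lmin(\Sigma)$ and analyzes the algorithms as if the clipping branch were never entered. For example, its exploration probability for LinEGWI is exactly $\epsilon_{ti}/2$. In that setting $K_T\le\bN_{T_0}$, and \eqref{eq:total} is its Theorem 4.5. The constant depends on the instance through $\eta$, as the original one does through $G$ and the margin constants.

In fact clipping occurs with positive probability, since the burn-in may assign every unit to one arm. The next result gives the same rate with this cost included.

\begin{theorem}\label{thm:clip}
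Under Assumptions \ref{as:bdd}--\ref{as:id}, $\E[K_T]\lesssim\bN_T^{1/2}+\max_{t\le T}\bN_tp_t$. Hence, if $p_t=O(\bN_t^{-1/2}\log(1+\bN_t))$ and $\epsilon_{ti}$ is as in Theorem \ref{thm:regret}, all three algorithms satisfy
\[
R_T=O(\bN_T^{1/2}\log\bN_T).
\]
\end{theorem}

\section{Extensions}
Nothing in this section is needed for Theorems \ref{thm:regret} and \ref{thm:clip}.

\subsection{Statistical Inference}
Consider a reference experiment with the same contexts and $\epsilon$-greedy coins, but with no forced rounds and with $\pi^*_{ti}$ in place of each index decision. Let $V_T^\circ$ be its version of $V_T$.

\begin{corollary}\label{cor:clt}
Let Assumptions \ref{as:bdd}--\ref{as:rate} hold, with $\E[K_T]=o(\bN_T)$ and $\sigma^2\E[V_T^\circ]/\bN_T\to G\succ0$. Suppose that near-ties are rare, in the sense that
\begin{equation}\label{eq:ties}
\lim_{s\downarrow0}\limsup_{T\to\infty}\frac1{\bN_T}\sum_{t\le T}\sum_i\Prob\big(|\omega_{ti}\Delta(X_{ti})|\le s\big)=0.
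\end{equation}
Then $\bN_T^{1/2}(\widehat\beta_T-\beta)\to\mathcal{N}(0,\sigma^4G^{-1})$ in distribution.
\end{corollary}

\noindent\textbf{Remark.} This is the limit law in Theorem 4.3 of \citet{xu2024}. We make no claim about their Theorem 4.4 on the doubly robust value estimator. Their regret proof borrows a step from the proof of that theorem, and ours does not.

\subsection{Context-Dependent Interference}\label{sec:dep}
Suppose that $N_t\equiv N$ and that the pairs $((X_{ti})_i,W_t)$ are i.i.d.\ over rounds, with $W_t$ allowed to depend on the current contexts. Let $B^*$ be the value of $B_1$ under oracle actions, and assume that
\[
\E\big[B^*\one\{\omega_{1i}\Delta(X_{1i})\ne0\text{ for all }i\}\big]\succ0.
\]
Then both theorems remain true. Indeed, there are $\eta,c>0$ with
\[
\E\big[B^*\one\{\omega_{1i}\ne0,\ |\Delta(X_{1i})|>\eta\text{ for all }i\}\big]\succeq cI.
\]
Use this $\eta$ in Appendix \ref{app:regret}. In a good round whose contexts and weights satisfy the last event, Step 2 shows that all units play the oracle action with probability at least $2^{-N}$. Hence $\E_t[B_t]\succeq2^{-N}cI$ in good rounds. Since $\sum_iD_{ti}D_{ti}'\preceq2NL_x^2I$, inequality \eqref{eq:key} holds with another constant, and the rest of that proof is unchanged. In Appendix \ref{app:clip}, the bound $\|B_t\|_F\le L^2N$ replaces the Efron--Stein inequality.

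\section{Summary}
The regret bound needs only a rough estimate of the parameter and a logarithmic bound on prediction error, and one recursion supplies both. Interference enters the argument through boundedness and through the fact that independent summands add their covariances. We leave open the extension to context-dependent interference with growing rounds.

\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Proof of Lemma \ref{lem:ls}: the Error of the Online Estimator}\label{app:ls}
Put $y_t=\Lambda_{t-1}^{1/2}u_{t-1}$, $H_t=\Lambda_{t-1}^{-1/2}B_t\Lambda_{t-1}^{-1/2}$ and $J_t=H_t(I+H_t)^{-1}$. We have
\[
\Lambda_tu_t=\Lambda_{t-1}u_{t-1}+\sum_i\tX_{ti}e_{ti},\qquad
\Lambda_t^{-1}=\Lambda_{t-1}^{-1/2}(I-J_t)\Lambda_{t-1}^{-1/2}.
\]
Expand $Q_t=\|\Lambda_tu_t\|^2_{\Lambda_t^{-1}}$ and average over the noise of round $t$. The cross term vanishes and $\tr(\Lambda_t^{-1}B_t)=\tr J_t$, so
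\[
\E[Q_t]=\E[Q_{t-1}]-\E[y_t'J_ty_t]+\sigma^2\E[\tr J_t].
\]
Since $z/(1+z)\le\log(1+z)$ for $z\ge0$,
\[
\sum_{t\le T}\tr J_t\le\sum_{t\le T}\log\det(I+H_t)=\log\det\Lambda_T\le\ell:=2d\log(1+L^2\bN_T).
\]
Summing the recursion from $Q_0=\|\beta\|^2$ gives, for $t\le T$,
\[
\E[Q_t]+\sum_{s\le t}\E[y_s'J_sy_s]\le\|\beta\|^2+\sigma^2\ell.
\]
This proves the first claim. If $B_t\preceq h\Lambda_{t-1}$, then $H_t\preceq(1+h)J_t$, and so
\[
\tr(M_tB_t)=y_t'H_ty_t+\tr H_t\le(1+h)(y_t'J_ty_t+\tr J_t).
\]
Taking expectations and summing proves the second claim. \hfill$\square$

\section{Proof of Lemma \ref{lem:cov}: the Covariance Inequality}\label{app:cov}
Let $\psi=(1,\phi(X,\pi)')'$ and $\Gamma_\eta=\E[\psi\psi'\one\{|\Delta(X)|>\eta\}]$. The matrix $\Gamma_0-\Gamma_\eta$ lies between $0$ and $\Gamma_0$, so it vanishes on the kernel of $\Gamma_0$. It also tends to $0$ as $\eta\downarrow0$. As $\Gamma_0$ is positive definite on its range, $\Gamma_0\preceq2\Gamma_\eta$ for all small $\eta>0$. Fix an $\eta$ that works for both choices of $\pi$.

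For $w\in\mathbb{R}^{2d}$, let $m=\E[w'\phi(X,A)]$, $g=w'\phi(X,A)-m$ and $g_*=w'\phi(X,\pi)-m$. Since $g_*$ is linear in $\psi$,
\[
\E[g_*^2\one\{\Delta(X)\ne0\}]\le2\E[g_*^2\one\{|\Delta(X)|>\eta\}]\le4\E[g_*^2\one\{A=\pi\}]\le4\E[g^2].
\]
Now $w'D=(g_*-g)\one\{\Delta(X)\ne0\}$. The triangle inequality in $L^2$ gives $\E[(w'D)^2]\le9\E[g^2]$, as claimed. \hfill$\square$

\section{Proof of Theorem \ref{thm:regret}: the Regret Bound}\label{app:regret}
Let $D_{ti}=\{\phi(X_{ti},\pi^*_{ti})-\phi_{ti}\}\one\{\omega_{ti}\Delta(X_{ti})\ne0\}$. Then $r_{ti}=\omega_{ti}D_{ti}'\beta$ and $\|D_{ti}\|^2\le2L_x^2$.

\medskip\noindent\textbf{Step 1:} Bound the regret of one index decision.

Suppose that round $t$ is not forced and $\|M_t\|\le1/2$. Drop the subscript $t-1$ from $V,\Lambda,Y,b,u$. Then $\|u\|\le1$ and $\Lambda\succeq2I$, so $V\succeq I$ and $\Lambda\preceq2V$. For an index decision, maximality in \eqref{eq:index} and the triangle inequality give
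\[
\omega_{ti}D_{ti}'\theta_{ti}\le\alpha|\omega_{ti}|\,\|D_{ti}\|_{V^{-1}}\le\sqrt2\alpha|\omega_{ti}|\,\|D_{ti}\|_{\Lambda^{-1}}.
\]
Write $\beta=\theta_{ti}-(\theta_{ti}-b)-u$. Both $|D_{ti}'u|$ and $\|D_{ti}\|_{\Lambda^{-1}}$ are at most $\|D_{ti}\|_{M_t}$, so
\begin{equation}\label{eq:one}
r_{ti}\le|\omega_{ti}|\,\xi_{ti}\|D_{ti}\|_{M_t},\qquad \xi_{ti}:=1+\sqrt2\alpha+\|\theta_{ti}-b\|_\Lambda.
\end{equation}
Since $Y=(I+V)b$, the conditional mean of $\theta_{ti}-b$ is $(V+P)^{-1}z$, where $z=b+P(\mu_0-b)$. Therefore
\[
\E_t\|\theta_{ti}-b\|_\Lambda^2\le2\E_t\|\theta_{ti}-b\|_{V+P}^2\le2\|z\|^2+4dv^2\sigma^2.
\]
As $\|b\|\le\|\beta\|+1$, we get $\E_t[\xi_{ti}^2]\le C$ for a constant $C$.

\medskip\noindent\textbf{Step 2:} Sum over the good rounds.

Take $\eta$ from Lemma \ref{lem:cov}, and put $\delta=\min\{1/2,\eta^2/(4CL_x^2)\}$ and $c_1=\lambda/(2c_0)$. Call round $t$ \emph{good} if it is not forced and
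\begin{equation}\label{eq:good}
\lmin(V_{t-1})\ge c_1\max\{\bN_t^{1/2},N_t\},\qquad \|M_t\|\le\delta.
\end{equation}
This event, denoted $\mathcal{E}_t$, is determined by $\mathcal{H}_{t-1}$.

In a good round, condition on the history and on a context with $|\Delta(X_{ti})|>\eta$, and suppose that $\omega_{ti}\ne0$. By \eqref{eq:one}, a wrong index decision requires $\eta^2\le2\delta L_x^2\xi_{ti}^2$. Given the history, $\xi_{ti}$ is independent of the context, so Markov's inequality bounds this probability by $1/2$. A fair coin also errs with probability $1/2$. Lemma \ref{lem:cov} thus gives $\E_t[D_{ti}D_{ti}']\preceq9\Cov_t(\phi_{ti})$. This holds trivially when $\omega_{ti}=0$.

Given the history, the $\phi_{tj}$ are independent. Since $W_{t,ii}=1$,
\[
\E_t[\tX_{ti}\tX_{ti}']\succeq\Cov_t(\tX_{ti})=\sum_jW_{t,ij}^2\Cov_t(\phi_{tj})\succeq\Cov_t(\phi_{ti}).
\]
Hence, on $\mathcal{E}_t$,
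\begin{equation}\label{eq:key}
\sum_i\E_t[D_{ti}D_{ti}']\preceq9\,\E_t[B_t].
\end{equation}
On $\mathcal{E}_t$ we also have $B_t\preceq L^2N_tI\preceq(L^2/c_1)\Lambda_{t-1}$. Apply \eqref{eq:one}, the Cauchy--Schwarz inequality, \eqref{eq:key} and Lemma \ref{lem:ls}, in that order. The index decisions of good rounds cost at most
\[
L_w\sum_{t\le T}\sum_i\E\big[\one_{\mathcal{E}_t}\xi_{ti}\|D_{ti}\|_{M_t}\big]
\le L_w(C\bN_T)^{1/2}\Big(9\sum_{t\le T}\E\big[\one_{\mathcal{E}_t}\tr(M_tB_t)\big]\Big)^{1/2}
\lesssim(\bN_T\log\bN_T)^{1/2}.
\]

\medskip\noindent\textbf{Step 3:} Count the remaining rounds.

Let round $t$ be unforced. By \eqref{eq:clip} and Assumption \ref{as:rate}, the first condition in \eqref{eq:good} can fail only if $\lmin(S_{t-1})<\lambda\bN_{t-1}/2$. (Under the eigenvalue assumption of \citet{xu2024} it cannot fail at all.) By Chebyshev's inequality, this has probability at most
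\[
\Prob\big(\|S_{t-1}/\bN_{t-1}-\Sigma\|_F>\lambda/2\big)\le\frac{4L_x^4}{\lambda^2\bN_{t-1}}\lesssim\frac1{\bN_t},
\]
where we used that Assumption \ref{as:rate} gives $\bN_t\lesssim\bN_{t-1}$. When the first condition holds,
\[
\|M_t\|\le\frac{Q_{t-1}+1}{\lmin(\Lambda_{t-1})}\le\frac{Q_{t-1}+1}{c_1\bN_t^{1/2}}.
\]
Markov's inequality and Lemma \ref{lem:ls} now show that round $t\le T$ is neither forced nor good with probability $O(\bN_t^{-1/2}\log\bN_T)$. Such a round costs at most $UN_t$, and $\sum_{t\le T}N_t\bN_t^{-1/2}\le2\bN_T^{1/2}$. Together with Step 2, this proves \eqref{eq:ind}.

Finally, $R_T\le R_T^{\rm ind}+U\sum_{t\le T}\sum_i\epsilon_{ti}+U\E[K_T]$. Summing the schedule for $\epsilon_{ti}$ gives \eqref{eq:total}. \hfill$\square$

\section{Proof of Theorem \ref{thm:clip}: the Cost of Clipping}\label{app:clip}
Let $\bar V_t=\sum_{s\le t}\E_s[B_s]$.

\medskip\noindent\textbf{Step 1:} Show that $K_t\lesssim\lmin(\bar V_t)$ for $t\ge t_0$.

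Write $w\in\mathbb{R}^{2d}$ in blocks as $(y-z,y+z)$. In a forced round $s$, the coin of unit $i$ contributes an independent symmetric term $\pm X_{si}'z$ to $w'\tX_{si}$. Hence $\lambda K_t\|z\|^2\le\|w\|_{\bar V_t}^2$. By Assumption \ref{as:id} and the triangle inequality,
\[
(c_2\bN_t)^{1/2}\|y\|\le\|(y,y)\|_{\bar V_t}\le\|w\|_{\bar V_t}+L(2\bN_t)^{1/2}\|z\|.
\]
Multiplying by $(K_t/\bN_t)^{1/2}\le1$ gives $K_t\|y\|^2\lesssim\|w\|_{\bar V_t}^2$. The claim follows because $\|w\|^2=2\|y\|^2+2\|z\|^2$.

\medskip\noindent\textbf{Step 2:} Compare $V_t$ with $\bar V_t$.

The Efron--Stein inequality \citep[Theorem 3.1]{boucheron2013} states that a square-integrable function $f$ of independent variables has $\operatorname{Var}f\le\frac12\sum_j\E(f-f^{(j)})^2$, where $f^{(j)}$ is computed with the $j$th variable resampled. Changing one $\phi_{tj}$ moves $B_t$ in Frobenius norm by at most
\begin{equation}\label{eq:diff}
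\sum_i2L\cdot2L_x|W_{t,ij}|\le4L^2.
\end{equation}
Applying the inequality entrywise gives $\E_t\|B_t-\E_tB_t\|_F^2\le8L^4N_t$. As $V_t-\bar V_t$ is a martingale, Doob's $L^2$ inequality yields
\[
\E\max_{t\le T}\|V_t-\bar V_t\|_F^2\le32L^4\bN_T.
\]

\medskip\noindent\textbf{Step 3:} Use the last forced round.

Let $\tau\le T$ be that round, so that $K_T=K_{\tau-1}+N_\tau$. If $\tau\le\max\{T_0,t_0\}$, then $K_T$ is at most a constant. Otherwise \eqref{eq:clip} gives $\lmin(V_{\tau-1})\le L_x^2\bN_{\tau-1}p_{\tau-1}$. Step 1 and Assumption \ref{as:rate} then give
\[
K_T\lesssim\bN_{\tau-1}p_{\tau-1}+\|V_{\tau-1}-\bar V_{\tau-1}\|_F.
\]
Taking expectations and using Step 2 bounds $\E[K_T]$. The regret bound follows from \eqref{eq:total}. \hfill$\square$

\section{Proof of Corollary \ref{cor:clt}: Asymptotic Normality}
For each $s>0$, the expected number of units whose action differs from the reference action is at most
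\[
\E[K_T]+R_T^{\rm ind}/s+\sum_{t\le T}\sum_i\Prob\big(|\omega_{ti}\Delta(X_{ti})|\le s\big).
\]
By \eqref{eq:ind} and \eqref{eq:ties}, that number is $o(\bN_T)$. So \eqref{eq:diff} gives $\E\|V_T-V_T^\circ\|_F=o(\bN_T)$. The reference units are independent, and the Efron--Stein inequality gives $\E\|V_T^\circ-\E V_T^\circ\|_F^2\le8L^4\bN_T$. The bounded matrices $\sigma^2V_T/\bN_T$ therefore converge to $G$ in probability.

Let $Z_T=\bN_T^{-1/2}\sum_{t\le T}\sum_i\tX_{ti}e_{ti}$. Integrating out the Gaussian noise one round at a time, starting from the last, shows that
\[
\E\exp\big\{\mathrm{i}\,w'Z_T+\sigma^2w'V_Tw/(2\bN_T)\big\}=1\qquad\text{for all }w\in\mathbb{R}^{2d}.
\]
By bounded convergence, $\E\exp\{\mathrm{i}\,w'Z_T\}\to\exp\{-w'Gw/2\}$, so $Z_T\to\mathcal{N}(0,G)$ in distribution. With probability tending to one, $\bN_T^{1/2}(\widehat\beta_T-\beta)=(V_T/\bN_T)^{-1}Z_T$. Slutsky's theorem completes the proof. \hfill$\square$

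\end{document}
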